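# The Approximation Threshold of a Bicriteria Directed Multimodal Transportation Network Design Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Leib, Fritzler and Leithäuser proved that minimizing energy in their modal split problem is inapproximable when vehicle capacities grow with the network and the budget must be met exactly. We determine the exact approximation threshold of this problem, with unit edge lengths and no time bound, for every fixed fleet of vehicles. If no vehicle is faster or uses less energy than a car, the threshold is the largest factor $\rho$ by which a full vehicle reduces the energy per passenger. Sending everybody by car attains this factor. We show that it is NP-hard to save any energy over this solution, even when a reduction by a factor $\rho-o(1)$ is possible and the algorithm may ignore the budget. For growing capacities, we sharpen the original theorem to the asymptotically optimal factor $(1-o(1))\rho$, while allowing a polylogarithmic violation of the budget.

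## 1 Introduction

Public transport saves energy by pooling passengers. Pooling requires passengers to use the same roads, so routes and vehicles have to be planned together. Leib, Fritzler and Leithäuser [1] formalize this task as the *Modal Split Problem* (MSP), in which travel time and energy consumption are minimized under an investment budget. Building on classical results for network design [2, 3], they prove NP-hardness. They also show that energy minimization admits no $\alpha(|V|)$-approximation for any polynomial-time computable $\alpha$ unless P = NP, even with unit edge lengths, one public mode and no time bound [1, Theorem 3.4].

That reduction uses a vehicle large enough for all passengers. If its capacity is $k_1$, the excluded factor is below $k_1/|E|$, whereas the trivial algorithm guarantees the factor $k_1$. The reduction also relies on the budget being met exactly. It therefore leaves open what can be achieved with a given fleet, or with some additional money.

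Lower bounds for the directed Steiner forest problem also transfer to MSP when one vehicle can hold all passengers. These include the factor $2^{(\log n)^{1-\xi}}$ of Dodis and Khanna [4], unless NP has quasi-polynomial algorithms. They also include the factor $|K|^{1/4-o(1)}$ for $|K|$ commodities of Dinur and Manurangsi [5], under Gap-ETH. Inapproximability results for other transit models appear in [6, 7]. We are not aware of an earlier tight bound for any fleet in which pooling is useful.

In Section 2 we recall the model and define the *pooling ratio* $\rho$ of a fleet. In Section 3 we prove our main result, Theorem 3.6: for every fixed fleet with $\rho>1$, no constant factor below $\rho$ is achievable unless P = NP. This holds with unit demands on acyclic graphs of degree three. Theorem 3.7 treats growing capacities and contains [1, Theorem 3.4]. In Section 4 we give matching algorithms and derive the consequences for the Pareto frontier. For example, for a bus with 50 seats that uses five times the energy of a car, the threshold is exactly 10.

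As in [4], the reduction starts from Label Cover. It uses three further known ideas:

- comparing many neighbours of one node, as in Feige's proof system [8];
- enforcing agreement along an expander [9];
- excluding unwanted paths by direction vectors in convex position, as in Hesse [10] and Coppersmith and Elkin [11].

Large girth is another way to exclude unwanted paths [12]. Our task is to combine these ideas so that no constant factor is lost, and so that in a negative instance *no subset* of the passengers gains from cooperating.

## 2 Model

We use the model of [1]. Let $G=(V,E,w)$ be a directed graph with positive edge lengths and $n=|V|$. Let $D:V^2\to\mathbb N$ be a demand with $D(v,v)=0$. The pairs with positive demand form the nonempty set $K$ of *commodities*, and each destination is reachable from its origin. We write
$$R:=\sum_{(u,v)\in K}D(u,v)\operatorname{dist}(u,v).$$

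A *fleet* consists of modes $i=0,\dots,m$. Mode $i$ has an integer capacity $k_i\ge1$. Per unit of distance it has a rational travel time $\tau_i\ge0$, energy consumption $\eta_i>0$ and cost $c_i\ge0$. Mode $0$ is the car, with $k_0=1$ and $c_0=0$.

A *solution* $X=(F,L,M)$ has three parts. The flow $F$ routes all demands, possibly fractionally, and $F(e)$ is its total value on $e$. The layout places $L(e)_i\in\mathbb N$ vehicles of mode $i\ge1$ on $e$. The modal split $M(e)\in[0,1]^{m+1}$ has sum one and satisfies $F(e)M(e)_i\le k_iL(e)_i$ for $i\ge1$.

The *cost* of $X$ is $\sum_e w(e)\sum_{i\ge1}c_iL(e)_i$, and $X$ is *feasible* if its cost is at most the budget $B$. The objectives are
$$\mathrm T(X)=\sum_e w(e)F(e)\sum_{i\ge0}\tau_iM(e)_i,\qquad \mathrm H(X)=\sum_e w(e)\Big(\eta_0F(e)M(e)_0+\sum_{i\ge1}\eta_iL(e)_i\Big).$$

> **(MSP)**
>
> *Instance:* A graph $G$, a demand $D$, a fleet, a budget $B\ge0$ and a time bound $a\le\infty$.
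>
> *Task:* Minimize $\mathrm H(X)$ over the feasible solutions with $\mathrm T(X)\le a$.

The optimal value is denoted by $\mathrm H^*$. The solution $X_0$ sends everybody by car along a shortest path and has energy $\mathrm H_0=\eta_0R$.

We compare the energy per unit of passenger distance in two extreme situations: everybody rides alone, or every vehicle is full.

**Definition 2.1.** For $b\ge0$, with $x$ ranging over $\mathbb R_{\ge0}^{m+1}$, let
$$\overline g(b):=\min\Big\{\sum_i\eta_ix_i \;\Big|\; \sum_ix_i\ge1,\ \sum_ic_ix_i\le b\Big\},$$
$$\underline g(b):=\min\Big\{\sum_i\eta_ix_i \;\Big|\; \sum_ik_ix_i\ge1,\ \sum_ic_ix_i\le b\Big\}.$$
The *pooling ratio* of the fleet is $\rho:=\max_{b\ge0}\overline g(b)/\underline g(b)$.

Both functions are positive, continuous and piecewise linear with rational breakpoints, and both are constant for $b\ge\max_ic_i$. Their quotient is monotone between breakpoints, so the maximum is attained at a rational $b^*$. In either program, the first constraint is tight at an optimum.

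We call a fleet *conventional* if $\eta_i\ge\eta_0$ and $\tau_i\ge\tau_0$ for all $i$. In this case $\overline g\equiv\eta_0$, and
$$\rho=\max_{0\le i\le m}\frac{k_i\eta_0}{\eta_i}.$$

**Lemma 2.2.** *Let $X$ be a solution of cost at most $B$.*

*a) We have $\mathrm H(X)\ge R\,\underline g(B/R)$.*

*b) If $\sum_ew(e)\min\{F(e),1\}\ge R$, then $\mathrm H(X)\ge R\,\overline g(B/R)$.*

*Proof.* Put $x_0:=\frac1R\sum_ew(e)F(e)M(e)_0$ and $x_i:=\frac1R\sum_ew(e)L(e)_i$ for $i\ge1$. Then $\mathrm H(X)=R\sum_i\eta_ix_i$ and $\sum_ic_ix_i\le B/R$. The capacity constraints give $R\sum_ik_ix_i\ge\sum_ew(e)F(e)\ge R$, which proves a).

On each edge, either there is a public vehicle or everybody drives. Hence $F(e)M(e)_0+\sum_{i\ge1}L(e)_i\ge\min\{F(e),1\}$. Under the hypothesis of b), this gives $\sum_ix_i\ge1$. ∎

## 3 Complexity Analysis

We construct networks in which it is hard to tell the two extreme situations apart. The recurring symbols are listed at the end of the paper.

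> **LABEL COVER** with gap $\delta$
>
> *Instance:* A biregular bipartite multigraph with sides $U,W$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma:U\cup W\to\Sigma$ satisfies $e=(u,\omega)$ if $\pi_e(\sigma(u))=\sigma(\omega)$. The value $\operatorname{val}(\Phi)$ of the instance $\Phi$ is the largest fraction of edges satisfied by a labeling.
>
> *Question:* Is $\operatorname{val}(\Phi)=1$ or $\operatorname{val}(\Phi)\le\delta$?

We use the following known results.

- **(LC1)** For every constant $c>0$, the problem is NP-hard with $\delta=(\log N)^{-c}$, where $N$ is the instance size including the alphabet [13, Corollary 1.4]. These instances are parallel repetitions of the games of [14]. Those games are biregular [15, Theorem 2.1], and repetition preserves this.
- **(LC2)** For every $r\geq 1$, 3SAT on inputs of size $N_0$ reduces in time $N_0^{O(r)}$ to the problem with $\delta=2^{-\Omega(r)}$ [8, 16].
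- **(E)** There are constants $f_0$ and $\lambda_0<1$ such that, for every number of nodes, one can construct in polynomial time an $f_0$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda_0$ [17, Chapter 21].

Call a network with demands *elementary* if it is acyclic, every node has total degree at most three, $w\equiv1$, and all demands are $0$ or $1$.

**Lemma 3.1.** *There is an absolute constant $c^*$ with the following property. Given a Label Cover instance $\Phi$ of size $N$ and integers $k\ge2$ and $s\ge10$, one can construct, in time polynomial in $N,k,s$, an elementary network with $R\ge ks$ such that:*

*a) If $\operatorname{val}(\Phi)=1$, there are an integral flow $F$ and a set $E'$ of $R/k$ edges with $F(e)=k$ on $E'$ and $\sum_{e\notin E'}F(e)\le10R/s$.*

*b) If $\operatorname{val}(\Phi)\le(ks)^{-c^*}$, every flow satisfies $\sum_e\min\{F(e),1\}\ge R$.*

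Each passenger will choose between a private road and a slightly longer tour through nodes of $U$. On the tour, the passenger chooses labels and repeatedly meets $k-1$ others. Those who meet share a road exactly if their labels agree. We define the tours, then the schedule of meetings, and then the graph.

The following observation is used three times.

**(P)** For uniform $(x,x')\in\mathbb Z_\nu^2$, each $x+jx'$ is uniform. For integers $j\ne j'$, the map $(x,x')\mapsto(x+jx',x+j'x')$ is at most $|j-j'|$-to-one, because its kernel has $\gcd(j-j',\nu)$ elements.

**Tours.** Let $d$ be the degree of the nodes in $W$, and number the edges at each such node by $\mathbb Z_d$. A *leg* is a triple $(\omega,x,x')\in W\times\mathbb Z_d^2$. For $r=1,\dots,s$, its $r$-th edge $e_r$ is the edge with number $x+rx'$ at $\omega$. Its $r$-th *stop* is the endpoint of $e_r$ in $U$. Labels $\sigma_1,\dots,\sigma_s$ are *consistent* on the leg if
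$$\pi_{e_1}(\sigma_1)=\dots=\pi_{e_s}(\sigma_s).$$

Number the legs by $\mathbb Z_\nu$, where $\nu=|W|d^2$. A *tour* $y=(x,x')\in Y:=\mathbb Z_\nu^2$ consists of the legs $x+jx'$ for $j=1,\dots,s$. It has $s^2$ stops $u_h(y)$, indexed by the *slots* $h=(j,r)$ in lexicographic order. A labeling $(\sigma_h)_h$ of the tour is consistent if it is consistent on every leg.

By (P) and biregularity, $u_h(y)$ is uniform on $U$ for uniform $y$. Thus every *station* $Y_{h,u}:=\{y\mid u_h(y)=u\}$ has the same size $\Delta:=|Y|/|U|$.

**Lemma 3.2.** *Let $\operatorname{val}(\Phi)\le\delta$. Let $\Lambda(h,u)\subseteq\Sigma$ be lists of size at most $C$, of which at most $\beta|U|$ are nonempty in each slot. Call a tour $y$ exceptional if it has a consistent labeling with $\sigma_h\in\Lambda(h,u_h(y))$ in at least $2s$ slots. Then at most $s^7C^2\delta\beta|Y|$ tours are exceptional.*

*Proof.* Let $\mathcal B_j$ be the set of legs which, when used as the $j$-th leg, have a consistent labeling that lies in the lists at two or more stops. Each stop of a uniform leg is uniform on $U$, so
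$$|\mathcal B_j|/\nu\le s\beta. \tag{1}$$

For a second bound, fix $j$ and $r<r'$. Choose $\omega\in W$ uniformly, and then two independent uniform edges $e=(u,\omega)$ and $e'=(u',\omega)$. Let $\theta$ be the probability that $\pi_e(\Lambda((j,r),u))$ and $\pi_{e'}(\Lambda((j,r'),u'))$ intersect.

Label $\Phi$ randomly and independently as follows. Each $u$ takes a uniform label from $\Lambda((j,r),u)$. Each $\omega$ picks a uniform edge $e'=(u',\omega)$ and takes the image under $\pi_{e'}$ of a uniform label from $\Lambda((j,r'),u')$. If a list is empty, any label is used. The expected fraction of satisfied edges is at least $\theta/C^2$, so $\theta\le C^2\delta$.

By (P), the corresponding probability for the edges $e_r,e_{r'}$ of a uniform leg is at most $s\theta$. Summing over $r<r'$ gives
$$|\mathcal B_j|/\nu\le s^3C^2\delta. \tag{2}$$

Suppose there is at most one $j$ for which the $j$-th leg of a tour belongs to $\mathcal B_j$. Then a consistent labeling of this tour lies in the lists in at most $s+(s-1)$ slots. An exceptional tour therefore has two such indices $j<j'$. By (P), (1) and (2), each pair of indices accounts for at most a fraction $s\cdot s\beta\cdot s^3C^2\delta$ of the tours. There are fewer than $s^2$ pairs. ∎

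The factor $\beta$ in this bound will let us handle arbitrarily small sets of cooperating passengers.

**Schedule.** Put $\gamma:=1/(2k^2s)$. A power of the graph in (E) is an $f$-regular multigraph on $[\Delta]=\{1,\dots,\Delta\}$ whose normalized adjacency matrix $A$ has nontrivial eigenvalues of absolute value at most $\sqrt\gamma$. Here $f=(ks)^{O(1)}$ does not depend on $\Phi$. By König's theorem, we can compute permutations $\varphi_j$ of $[\Delta]$, for $j\in\mathbb Z_f$, such that
$$(A\chi)(l)=\frac1f\sum_j\chi(\varphi_j(l))\qquad\text{for all }\chi\in\mathbb R^\Delta.$$

A *rider* is a pair $(y,i)$ of a tour and a *colour* $i\in[k]$. Identify each station with $[\Delta]$. Every slot is divided into $f^2$ *rounds*, indexed by $(x,x')\in\mathbb Z_f^2$. In such a round, the riders of each station of the slot are partitioned into the *groups*
$$\{(\varphi_{x+ix'}(l),i)\mid i\in[k]\},\qquad l\in[\Delta].$$
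An *encounter* in a set of riders consists of a round and an ordered pair of distinct members of the set that are in the same group in that round.

**Lemma 3.3.** *A set $P$ of at most $\gamma\Delta$ riders of one station has at most $f^2|P|/s$ encounters during the slot of that station.*

*Proof.* Let $\chi_i\in\{0,1\}^\Delta$ indicate the members of colour $i$, and let $n_i$ be their number. Splitting off the constant component of $\chi_i$ gives
$$\|A\chi_i\|^2\le n_i^2/\Delta+\gamma n_i\le2\gamma n_i.$$
By (P), the number of encounters with the ordered pair of colours $i\ne i'$ is
$$\sum_l\sum_{x,x'}\chi_i(\varphi_{x+ix'}(l))\,\chi_{i'}(\varphi_{x+i'x'}(l))\le kf^2\langle A\chi_i,A\chi_{i'}\rangle\le kf^2\gamma(n_i+n_{i'}).$$
The sum over all $i\neq i'$ is at most $2k^2\gamma f^2|P|=f^2|P|/s$. ∎

**Network.** Number the rounds $t=1,\dots,\Theta$ in the order of the slots, where $\Theta:=s^2f^2$. Put
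$$q:=(\Theta+1)k^2+1,\qquad \mathbf v_i:=(i,i^2),\qquad \ell:=2k|\Sigma|.$$

For each rider $(y,i)$ and each $z\in\mathbb Z_q^2$, there is a commodity $\kappa=(y,i,z)$ of demand one, with its own origin and destination. Its *position* at time $t\in\{0,\dots,\Theta+1\}$ is $z+t\mathbf v_i\in\mathbb Z_q^2$.

A *meeting* consists of a round $t$, a group of that round and a point of $\mathbb Z_q^2$. It is attended by the commodities whose rider is in the group and whose position at time $t$ is that point. Thus each meeting has exactly one commodity of each colour, and each commodity attends one meeting per round.

For every meeting and every $\sigma\in\Sigma$, create a directed path of $s\ell$ edges, the *$\sigma$-segment* of the meeting. For every commodity $\kappa=(y,i,z)$, add the following.

1. A *bypass*, which is a new path of $(s-4)\ell\Theta$ edges from its origin to its destination.
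2. Edges, called *links*, from its origin to the start of every segment of its first meeting, and from the end of every segment of its last meeting to its destination.
3. For $t<\Theta$, a link from the end of the $\sigma$-segment of its meeting in round $t$ to the start of the $\sigma'$-segment of its meeting in round $t+1$, whenever one of the following holds:
   - both rounds belong to the same slot, and $\sigma=\sigma'$;
   - they belong to slots $(j,r)$ and $(j,r+1)$, and $\pi_{e_r}(\sigma)=\pi_{e_{r+1}}(\sigma')$ for the edges of the $j$-th leg of $y$;
   - they belong to slots $(j,s)$ and $(j+1,1)$.

Each link has the colour of its commodity.

At most $k|\Sigma|$ links start or end at any node. To reduce the degrees, append a directed path to each node where links start, and let these links start at distinct nodes of that path. Treat the nodes where links end symmetrically. This leaves the possible sequences of segments and links unchanged. Traversing a link together with its two auxiliary paths now takes at most $\ell$ edges. The resulting network is elementary and has size polynomial in $N,k,s$.

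Passengers are free to use the links of other commodities. The positions ensure that they cannot reach their destination if they do.

**Lemma 3.4.** *Every origin–destination path of $\kappa=(y,i,z)$ other than its bypass traverses one segment of each meeting of $\kappa$, and no other segments. The labels of these segments are constant within each slot and form a consistent labeling of $y$. Every consistent labeling of $y$ arises from such a path.*

*Proof.* Give the origin time $0$ and position $z$, and give the destination time $\Theta+1$ and position $z+(\Theta+1)\mathbf v_i$. A link of colour $i'$ increases the time by one and the position by $\mathbf v_{i'}$. The path therefore uses $\Theta+1$ links, and their colours $i_0,\dots,i_\Theta$ satisfy
$$\sum_t i_t\equiv(\Theta+1)i,\qquad \sum_t i_t^2\equiv(\Theta+1)i^2\pmod q.$$
All four quantities lie between $1$ and $q-1$, so these congruences are equalities. It follows that $\sum_t(i_t-i)^2=0$, and every link of the path has colour $i$.

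The first link belongs to $\kappa$, and $\kappa$ is the only commodity of colour $i$ at each of its meetings. By induction, all links of the path belong to $\kappa$. The claims now follow from the definition of the links. ∎

*Proof of Lemma 3.1.* By Lemma 3.4, a path that avoids the bypass has length at least $s\ell\Theta$ and at most $s\ell\Theta+(\Theta+1)\ell\le(s+2)\ell\Theta$. Hence the bypasses are shortest paths, and
$$R=(s-4)\ell\Theta|K|.$$
This number is divisible by $k$ and is at least $ks$.

a) A labeling that satisfies all edges of $\Phi$ induces a consistent labeling of every tour. Route all commodities accordingly. The $k$ commodities of a meeting have the same stop, so they use the same segment. Thus at least $s\ell\Theta|K|/k\ge R/k$ edges carry flow exactly $k$. Let $E'$ consist of $R/k$ of them. The total flow on the other edges is at most
$$\frac{s+2}{s-4}R-R=\frac{6R}{s-4}\le\frac{10R}s.$$

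b) Put $C:=kq^2/\gamma$ and $\delta:=s^{-8}C^{-3}$. Since $C=(ks)^{O(1)}$ independently of $\Phi$, there is an absolute constant $c^*$ with $(ks)^{-c^*}\le\delta$. Assume $\operatorname{val}(\Phi)\le\delta$.

The function $\sum_e\min\{F(e),1\}$ is concave. As the graph is acyclic, every flow is a convex combination of flows that use one path per commodity. It therefore suffices to show that every choice of paths uses at least $R$ distinct edges.

Fix such a choice, and let $S$ be the set of commodities that avoid their bypass. By Lemma 3.4, each of them has a consistent labeling of its tour. In each slot $h$, partition $S$ into *classes* according to the stop and the label in that slot. Commodities on a common segment belong to the same class. Call a class *large* if it has more than $\gamma\Delta$ members, and *small* otherwise. We bound the number of pairs $(\kappa,t)$ such that $\kappa\in S$ shares its segment in round $t$.

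*Large classes.* Let $\Lambda(h,u)$ consist of the labels of the large classes with stop $u$ in slot $h$. A station has $kq^2\Delta$ commodities, so $|\Lambda(h,u)|\le C$. In each slot, at most $|S|/(\gamma\Delta)=\beta|U|$ lists are nonempty, where $\beta:=|S|/(\gamma|Y|)$. Each tour belongs to $kq^2$ commodities. By Lemma 3.2, the number of commodities with an exceptional tour is at most
$$kq^2\cdot s^7C^2\delta\,|S|/\gamma=s^7C^3\delta|S|=|S|/s.$$
Every other member of $S$ is in a large class in fewer than $2s$ slots. Large classes therefore contribute at most
$$\Theta|S|/s+2sf^2|S|=3\Theta|S|/s$$
pairs.

*Small classes.* Let $S'$ be a small class. For a rider $p$, let $\operatorname{mult}(p)$ be the number of members of $S'$ with rider $p$. Put $P_j:=\{p\mid\operatorname{mult}(p)\ge j\}$ for $j\ge1$. These are sets of riders of one station, with $|P_j|\le\gamma\Delta$ and $\sum_j|P_j|=|S'|$.

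Suppose that distinct riders $p,p'$ are in the same group in some round of the slot. The meetings of this group match the commodities of $p$ bijectively with those of $p'$. The number of matched pairs inside $S'$ is thus at most
$$\min\{\operatorname{mult}(p),\operatorname{mult}(p')\}=|\{j\mid p,p'\in P_j\}|.$$
So the contribution of $S'$ is at most the total number of encounters in the sets $P_j$. By Lemma 3.3, this is at most $f^2|S'|/s$. Summing over the small classes of all $s^2$ slots gives at most $\Theta|S|/s$ pairs.

Altogether, at least $(1-4/s)\Theta|S|$ segments are used by exactly one commodity. They contain at least $(s-4)\ell\Theta|S|$ edges. The bypasses of the remaining commodities contain another $(s-4)\ell\Theta(|K|-|S|)$ edges. The sum is $R$. ∎

In the following theorems, the excluded algorithms need only meet their guarantee for sufficiently large $n$.

**Theorem 3.6.** *Fix any fleet with $\rho>1$ and any constant $c>0$.*

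*a) Unless P = NP, (MSP) with this fleet has no polynomial-time $(\rho-(\log n)^{-c})$-approximation, even on elementary networks with $a=\infty$.*

*b) If the fleet is conventional, it is NP-hard to distinguish the following two cases on these instances:*

- *some feasible solution has $\mathrm H\le(1+(\log n)^{-c})\,\mathrm H_0/\rho$;*
- *every solution, regardless of its cost, has $\mathrm H\ge\mathrm H_0$.*

*Proof.* Let $k:=\prod_ik_i$, which is at least $2$ because $\rho>1$. Apply Lemma 3.1 with $s:=\lceil(\log N)^{c+1}\rceil$, for large $N$, and set $B:=b^*R$. By (LC1), it is NP-hard to distinguish $\operatorname{val}(\Phi)=1$ from $\operatorname{val}(\Phi)\le(ks)^{-c^*}$.

In the first case, take $F$ and $E'$ from Lemma 3.1 a). Let $x$ attain $\underline g(b^*)$, so that $\sum_ik_ix_i=1$. For $i\ge1$, choose disjoint sets $E_i\subseteq E'$ of $\lfloor k_ix_iR/k\rfloor$ edges. Serve each edge of $E_i$ by $k/k_i$ full vehicles of mode $i$. This uses at most $x_iR$ vehicles of mode $i$, so the budget is respected. The distance left to cars is at most
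$$x_0R+mk+10R/s\le x_0R+(m+10)R/s.$$
Consequently,
$$\mathrm H^*\le R\big(\underline g(b^*)+\eta_0(m+10)/s\big).$$

In the second case, Lemma 3.1 b) and Lemma 2.2 b) give
$$\mathrm H^*\ge R\,\overline g(b^*)=\rho R\,\underline g(b^*).$$
The quotient of the two bounds is $\rho-O(1/s)$. Since $n\le N^{O(1)}$, we have $1/s=o((\log n)^{-c})$, which proves a).

For a conventional fleet we have $\overline g\equiv\eta_0$. The first bound is then $(1+O(1/s))\mathrm H_0/\rho$. The second bound equals $\mathrm H_0$ and holds for every budget. This proves b). ∎

Because Lemma 3.1 is polynomial in $k$, it also gives sharp bounds when the capacity is part of the input.

**Theorem 3.7.** *Consider instances with $m=1$, $\eta_0=\eta_1=c_1=1$, $w\equiv1$ and $a=\infty$ on acyclic graphs of degree at most three. For these instances, $\rho=k_1$.*

*a) Let $\alpha\ge1$ be polynomial-time computable and let $c>0$. Unless P = NP, no polynomial-time algorithm finds, on all such instances with $k_1\ge\alpha(n)$, a solution of cost at most $(\log n)^cB$ and energy at most $(1-(\log n)^{-c})\,k_1\mathrm H^*$.*

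*b) Let $\xi\in(0,1)$. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm finds, on all such instances with demands in $\{0,1\}$ and $k_1\ge2^{(\log n)^{1-\xi}}$, a solution of arbitrary cost and energy at most $(k_1-1)\mathrm H^*$.*

*Proof.* Apply Lemma 3.1 with $s:=10k^2$, where $k$ is chosen below. Throughout the proof, $R$ refers to this network with its unit demands. Multiply all demands by an integer $\mu\ge1$, and put
$$k_1:=\mu k,\qquad B:=R/k+R/k^2.$$

If $\operatorname{val}(\Phi)=1$, route the flow $\mu F$, with $F$ from Lemma 3.1 a). Place one vehicle on each edge of $E'$ and $F(e)$ vehicles on every other edge $e$. These at most $B$ vehicles carry everybody, so $\mathrm H^*\le B$. It remains to bound the energy when $\operatorname{val}(\Phi)\le(ks)^{-c^*}$.

a) Use (LC1) with $k:=\lceil(\log N)^{2c+1}\rceil$ and $\mu:=\lceil\alpha(n)\rceil$. The graph does not depend on $\mu$, so this choice is not circular. Put $\lambda:=(\log n)^c$. A solution of cost at most $\lambda B$ has public vehicles on at most $2\lambda R/k$ edges. Apply Lemma 3.1 b) to its flow divided by $\mu$. The cars on the remaining edges then consume at least
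$$\mu R\Big(1-\frac{2\lambda}k\Big)=k_1B\,\frac{1-2\lambda/k}{1+1/k}\ge k_1B\Big(1-\frac{3\lambda}k\Big).$$
For large $N$ we have $3\lambda/k<(\log n)^{-c}$, so the algorithm would distinguish the two cases.

b) Put $\mu:=1$ and use (LC2) with $r:=\lceil(\log N_0)^{2/\xi}\rceil$. We can choose $k=2^{\Theta(r)}$ so that the gap of (LC2) is at most $(10k^3)^{-c^*}$. The reduction takes quasi-polynomial time, and $\log n=O(r^{1+\xi/2})$. Hence $k\ge2^{(\log n)^{1-\xi}}$ for large $N_0$. By Lemmas 3.1 b) and 2.2 b), every solution has energy at least
$$R=\frac{k^2}{k+1}B>(k_1-1)B.$$
Again the algorithm would distinguish the two cases. ∎

Part a), applied to $2\alpha$, implies [1, Theorem 3.4].

## 4 Approximability of Pareto Optimal Solutions

The lower bounds are matched by algorithms that, apart from instances of bounded total distance, never pool two passengers.

**Theorem 4.1.**

*a) For a conventional fleet and arbitrary edge lengths, every solution $X$ satisfies $\mathrm T(X_0)\le\mathrm T(X)$ and $\mathrm H(X_0)\le\rho\,\mathrm H(X)$. In particular, $X_0$ is a $\rho$-approximation for every attainable time bound.*

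*b) For every fixed fleet and every fixed $\varepsilon>0$, (MSP) with $w\equiv1$ and $a=\infty$ has a polynomial-time $(\rho+\varepsilon)$-approximation.*

*Proof.* Put $g_0:=\min_i\eta_i/k_i$, so that $\underline g\ge g_0$.

a) We have $\mathrm T(X)\ge\tau_0R=\mathrm T(X_0)$. Lemma 2.2 a) gives $\mathrm H(X)\ge g_0R=\mathrm H_0/\rho$.

b) Let $R_0:=m\eta_0/(\varepsilon g_0)$, and suppose first that $R\ge R_0$. Compute $x$ attaining $\overline g(B/R)$. Route everybody along shortest paths, which gives $R$ pairs of a passenger and a traversed edge. For each $i\ge1$, give $\lfloor x_iR\rfloor$ of these pairs a vehicle of mode $i$ of their own. This can be done edge by edge in polynomial time, and it respects the budget. At most $x_0R+m$ pairs are left to cars. By Lemma 2.2 a), the energy is at most
$$R\,\overline g(B/R)+m\eta_0\le\rho R\,\underline g(B/R)+\varepsilon g_0R\le(\rho+\varepsilon)\mathrm H^*.$$

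If $R<R_0$, then $\mathrm H^*\le\eta_0R_0$. An optimal layout then has at most $\eta_0R_0/\min_i\eta_i$ vehicles, which is a constant. Enumerate the feasible layouts of this size, and optimize the flow and the modal split for each of them by linear programming. ∎

Theorems 3.6 and 4.1 together determine the threshold.

**Corollary 4.2.** *Assume P ≠ NP. For every fixed fleet, the infimum of the factors achievable in polynomial time for (MSP) with $w\equiv1$ and $a=\infty$ equals $\rho$. For a conventional fleet the infimum is attained, and it remains $\rho$ with arbitrary edge lengths and time bounds, and with any permitted violation of the budget.*

We turn to the whole frontier. A set of feasible solutions is an *$(\alpha_{\mathrm T},\alpha_{\mathrm H})$-approximate Pareto set* if, for every feasible $X$, it contains some $X'$ with $\mathrm T(X')\le\alpha_{\mathrm T}\mathrm T(X)$ and $\mathrm H(X')\le\alpha_{\mathrm H}\mathrm H(X)$.

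**Corollary 4.3.** *Fix a conventional fleet with $\rho>1$. Then $\{X_0\}$ is a $(1,\rho)$-approximate Pareto set. Unless P = NP, no polynomial-time algorithm computes an $(\alpha_{\mathrm T},\rho-\varepsilon)$-approximate Pareto set, for any $\alpha_{\mathrm T}$ and any constant $\varepsilon>0$. Moreover, it is NP-hard to decide whether the Pareto frontier differs from the single point $(\mathrm T(X_0),\mathrm H_0)$.*

*Proof.* The first claim is Theorem 4.1 a). The member of least energy in an approximate Pareto set is an $\alpha_{\mathrm H}$-approximation for $a=\infty$, so the second claim follows from Theorem 3.6 a). Since $X_0$ minimizes $\mathrm T$, the frontier differs from the stated point exactly if some feasible solution has energy below $\mathrm H_0$. Theorem 3.6 b) therefore gives the third claim. ∎

For a fixed passenger flow, approximation schemes are given in [1, Theorem 4.2]. Corollary 4.3 shows that once the routes are free, no polynomial-time method has a better constant worst-case guarantee for a conventional fleet than installing no public transport at all, unless P = NP.

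## Nomenclature

| Symbol | Meaning |
|---|---|
| $\tau_i,\eta_i,c_i,k_i$ | Travel time, energy, cost and capacity of mode $i$ |
| $R$ | Total passenger distance along shortest paths |
| $X_0,\ \mathrm H_0$ | All-car solution and its energy |
| $\overline g,\ \underline g$ | Least energy per unit of passenger distance with lone passengers and with full vehicles |
| $\rho,\ b^*$ | Pooling ratio and a budget per unit of distance attaining it |
| $k,\ s$ | Group size and precision of the reduction |
| $Y,\ \Delta$ | Set of tours and size of a station |
| $f,\ \Theta$ | Expander degree and number of rounds |
| $\gamma,\ C$ | Threshold for large classes and bound on the list size |
| $q,\ \ell$ | Modulus of the positions and length bound for traversing a link |
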